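# AUDIT: Self-Healing Gradient Tracking with Finite Packets, and Its Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient tracking methods such as R-FAST withstand delays and packet losses by relying on exact initialization, real-valued packets and unbounded time stamps. We determine what is possible without these. First, we give a randomized method, AUDIT, that sends packets of fixed finite length over two spanning trees with a common root. It converges to the exact optimum at the accelerated linear rate from every state of the nodes and links, although packets are lost, duplicated and reordered. Second, no deterministic algorithm can do this, even on a perfect synchronous network: recovery to accuracy $2^{-k}$ in time $O(\psi(k))$ is possible if and only if $\sum_k 1/\psi(k)<\infty$. Third, finite packets, recovery from every state and operation without a delay bound cannot all be had, at any rate and even with randomization. Any two of them can be had with a linear rate.

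## I. Introduction

Large learning and estimation tasks are commonly divided among machines that each hold part of the data. Together the machines solve

$$\min_{x\in\mathbb R^p}F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ can evaluate $f_i$. Nodes run at different speeds, and their links may be one-way and unreliable.

R-FAST, due to Zhu, Tian, Huang, Xu and He [1], handles these conditions on any pair of spanning trees with a common root. With exact gradients it converges linearly. Its robustness rests on three idealizations.

- Its tracking variables must sum to the sum of the gradients. This holds initially and is then conserved [1, Lemma 3]. An error added to one tracking variable is conserved too, and shifts the limit permanently.
- Its packets contain running sums of unlimited precision.
- It recognizes stale packets by time stamps that grow without bound.

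Earlier work removes the first idealization or the second. The two goals conflict. Linear convergence with finite packets requires sending only new digits, whereas recovery from faults requires rechecking old ones. We ask whether both are possible, and what becomes of the time stamps. Our contributions are as follows.

1) **Self-healing at the accelerated rate.** We propose Asynchronous Uninitialized DIgit Tracking (AUDIT). From any configuration, it reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa p/\varepsilon))$ round trips of the trees, where $\kappa$ is the condition number. Its packet length does not depend on $\varepsilon$ or on time (Theorem 1). To our knowledge, no earlier method with finite packets has a uniform linear rate from arbitrary states, even on a perfect network.

2) **A sharp limit for deterministic methods.** We characterize their recovery times, up to constant factors, by a summability condition (Theorem 2). It excludes linear convergence, whatever memory and computation the nodes use.

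3) **Time stamps cannot be dispensed with.** Every self-healing algorithm with finite packets fails under some bounded delay. Tolerating delays up to $D$ while keeping a fixed linear rate on a perfect network takes $\Theta(\log D)$ bits per packet (Theorem 3 and Corollary 1).

| Finite packets | Self-healing | No delay bound needed | What is possible |
|---|---|---|---|
| yes | yes | no | linear rate, but only with randomization |
| yes | no | yes | linear rate |
| no | yes | yes | linear rate |
| yes | yes | yes | no rate at all |

## II. Related Work

### A. On Asynchrony and Self-Healing

R-FAST combines the robust tracking of [2] with the two-graph structure of Push-Pull [3]. All three need a correct initialization. Donato Ridgley, Freeman and Lynch [4] designed self-healing first-order methods that converge linearly from arbitrary states. Carnevale et al. [5] avoid mass conservation on asynchronous lossy networks by using ADMM. These exact convergence results use real-valued messages.

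### B. On Finite Packets

Quantizing differences on a shrinking grid gives linear rates for consensus [6] and optimization [7], [8], including accelerated rates [9]. Momentum has also been combined with quantized averaging on digraphs [10]. The shrinking-grid schemes start their encoders and decoders in matching states. We use the same kind of quantizer. Theorem 2 shows that no deterministic scheme can drop that requirement and keep a uniform linear rate.

### C. On Self-Stabilization and Coding

Self-healing is a quantitative form of self-stabilization [11]. We borrow local checking with global reset [12], counter flushing [13] and randomized verification [14]. Our checksum is a Toeplitz hash [15], related to the time-invariant anytime codes of [16]. The entropy argument in Theorem 2 adapts the lower bounds for priority encoding [17] and harmonic broadcasting [18]. Those concern one-way transmission, and our reduction shows that feedback does not remove the obstruction.

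Finite alphabets are known to prevent reliable transmission when packets can be duplicated and reordered without limit [19]. There is also an obstruction to finite-state stabilizing links [20], which randomization overcomes [21]. Theorem 3 holds with bounded packet lifetimes and against randomized algorithms.

## III. Preliminary

### A. Network Model

The network is a digraph on $n\ge2$ nodes. As in [1], it contains a spanning out-tree and a spanning in-tree with a common root $r$. Both have depth at most $h$, and each node knows its neighbors in them.

Time runs in ticks $t=1,2,\dots$, which the nodes do not observe. Each link has a register, which its sender rewrites at every activation.

**Assumption 1 (On the asynchronous model).**
i) Every node is active at least once in any $T$ consecutive ticks.
ii) A node active at tick $t$ reads, on each incoming link, the content that the register had at the end of some tick in $\{t-D,\dots,t-1\}$.

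An adversary makes these choices. It sees the whole past and may randomize. Contents may thus be lost, read repeatedly, or read out of order. This is the model of [1] without its stamps, so $D$ limits every packet that is read. The *perfect schedule* has $T=D=1$.

**Assumption 2 (On the objectives).** Each $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex with minimizer $x^\star$, and $\|x^\star\|\le R$ and $\|\nabla f_i(0)\|\le LR$ for all $i$. The constants are known and gradients are exact.

We rescale so that $L=R=1$ and $\mu=1/\kappa$.

### B. Self-Healing Algorithms

An algorithm gives each node a state space and a measurable update rule. The rule may use the node's state, the packets read, the function $f_i$ and fresh private coins. The state determines an estimate $\hat x_i$. The algorithm has *finite packets* if every register takes values in a fixed finite set.

A *configuration* consists of all node states and the last $D$ contents of all registers. An arbitrary configuration at tick $0$ represents whatever the last fault left behind.

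**Definition 1.** A nondecreasing function $\psi$ on the positive integers is a *recovery time* for a class of schedules if the following holds for every problem, initial configuration, schedule in the class and $k\ge1$. With probability at least $1/2$,

$$\|\hat x_r(t)-x^\star\|\le2^{-k}\qquad\text{for all }t\ge\psi(k).$$

We take $\psi$ to have positive integer values. An algorithm with a recovery time is *self-healing*. Its rate is *linear* if $\psi(k)=O(k)$.

**Definition 2.** An algorithm *tolerates delay $D$* if, from its prescribed initialization and on every problem, $\hat x_r(t)\to x^\star$ in probability, uniformly over schedules with $T=1$ and delay bound $D$. It is *delay-agnostic* if it tolerates every $D$.

**Remark 1.** Uniformity over configurations is essential. Restarting at doubling intervals repairs faults eventually, but the repair time grows with the age of the system. Both definitions constrain only the root, which strengthens the lower bounds. Theorem 1 controls every node.

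## IV. The Proposed AUDIT Algorithm

AUDIT combines three schemes.

i) **Digit tracking.** Each node writes its gradient as a growing sequence of integer digits. The network adds these sequences digit by digit.

ii) **A convolutional audit.** One checksum per round tests all past additions. The most significant digit is paired with the newest coin, so corrupted digits of lower significance cannot conceal an error in it.

iii) **Waves over two trees.** Messages go down the out-tree and sums return up the in-tree, marked by cyclic labels.

The user chooses integers $K,H\ge1$, which set the label range and the minimum length of a wave.

| Constant | Definition |
|---|---|
| $\alpha,\ \theta$ | $\kappa^{-1/2},\ \ 1-\alpha/4$ |
| $\delta_s,\ \rho_s$ | $\alpha\theta^s/(2\sqrt p),\ \ \sqrt{2\kappa}\,\theta^s$ |
| $B,\ \Gamma$ | $\lceil9\kappa\sqrt p\rceil,\ \ 31\kappa^2\sqrt p$ |
| $q$ | least prime above $\max\{2nB,4p\}$ |
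| $M$ | $(K+1)(K+2)$ |
| $\Delta,\ \Lambda$ | $2h(T+D),\ \ \Delta+HT$ |

A *word* is a list $U=(u_0,u_1,\dots)$ of *digits* in $\mathbb Z^p$. Put $\sigma_s(U)=\sum_{j\le s}\delta_ju_j$ and $\sigma_{-1}=0$. A word $W$ of length $\ell$ defines gradient estimates $g_s=\sigma_s(W)/n$. It also defines points $y_0,\dots,y_\ell$ through Nesterov's recursion, with $x_0=z_0=0$:

$$y_s=\frac{x_s+\alpha z_s}{1+\alpha},\qquad x_{s+1}=y_s-g_s,\qquad z_{s+1}=(1-\alpha)z_s+\alpha y_s-\frac{g_s}{\alpha}.\tag{2}$$

Each node stores, for some $\ell\ge0$ of its own:

- a word $W$ of length $\ell$, with entries in $(-q/2,q/2)$;
- a private word $V$ of length $\ell+1$;
- a list $\Xi=(\xi_0,\dots,\xi_{\ell-1})$ of elements of $\mathbb F_q$;
- an estimate $\hat x$ in the unit ball.

For a digit $u$ let $u[\xi]=\sum_{j=1}^p u^{(j)}\xi^j \bmod q$. The checksum of a word is

$$\langle U,\Xi\rangle=\sum_{s=0}^{\ell-1}u_s[\xi_{\ell-1-s}]\in\mathbb F_q .\tag{3}$$

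**Algorithm 1: Update at node $i$.** Replies lie in $\mathbb F_q^{p+2}$.

On the message RESET, empty $W$ and $\Xi$, set $V=(v_0)$ with $v_0=\operatorname{round}(\nabla f_i(0)/\delta_0)$, keep $\hat x$, and reply $(v_0,0,0)$.

On a message $(w,\chi,\xi)$:

- **(S1) Audit.** Test whether $\chi=\langle W,\Xi\rangle$.
- **(S2) Extend.** Append the centered representative of $w$ to $W$, and $\xi$ to $\Xi$. With the new length $\ell$, append to $V$ the digit
$$v_\ell=\operatorname{round}\big((\nabla f_i(y_\ell)-\sigma_{\ell-1}(V))/\delta_\ell\big).$$
- **(S3) Check locally.** Test whether all digits of $V$ satisfy $\|v_s\|_\infty\le B$, and whether $\|g_s\|\le2\rho_s$ and $\|y_\ell-y_s\|\le2\rho_s$ for all $s<\ell$.
- **(S4) Reply.** If a test failed, raise an *alarm* by replying $(0,0,1)$. Otherwise project $\hat x$ onto the ball of radius $\rho_\ell$ about $y_\ell$, then onto the unit ball, and reply $(v_\ell,\langle V,\Xi\rangle,0)$.

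**Algorithm 2: AUDIT, one activation of node $i$.** The node also stores a label $\lambda_i\in\mathbb Z_M$ and its last reply $c_i$. The root stores a current packet and a timer.

- **(S1) Pull.** Read a packet $(\lambda,\mathsf m)$ from the parent in the out-tree. The root takes its current packet. We say the node *sees* this packet.
- **(S2) Process.** If $(\lambda_i-\lambda)\bmod M\notin\{0,\dots,K\}$, set $c_i=\mathrm{Update}(\mathsf m)$ and $\lambda_i=\lambda$.
- **(S3) Push.** Read the reports of the children in the in-tree. If all carry label $\lambda$, form a report containing $\lambda$, the sum of $c_i$ and their sums, and a flag. The flag is raised if $\lambda_i\ne\lambda$ or a child's flag is raised. Otherwise the report is $\bot$.
- **(S4) Advance (root only).** Make a new packet if the report is not $\bot$ and this is at least the $H$-th activation since the current packet was made. Its label is $\lambda+K+1$ if the flag is raised, and $\lambda+1$ otherwise. If the reported sum is $(w,\chi,a)$, its message is RESET when $a\ne0$. When $a=0$ it is $(w,\chi,\xi)$, with a fresh uniform $\xi\in\mathbb F_q$.
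- **(S5) Send.** Write the packet to the out-tree children and the report to the in-tree parent.

Packets have $O(p\log(2np\kappa)+\log K)$ bits. An update evaluates one gradient. Its memory and arithmetic grow with the length of the words.

## V. Convergence Analysis

**Sketch of Proofs.**

i) After a short transient, the waves act as synchronous rounds (Lemma 1).

ii) After a reset, the nodes run an accurate accelerated method and raise no alarm (Lemma 2).

iii) Before a reset, the estimates are accurate up to the first digit at which the additions are wrong (Lemma 3).

iv) An error at digit $s$ is detected after $s$ rounds plus a geometric delay (Lemma 4). This is about when it would begin to limit the accuracy.

### A. From Ticks to Rounds

Let $t_\omega$ be the tick at which the root makes its $\omega$-th packet, with $t_0=0$ for the packet in its initial memory. *Wave* $\omega$ consists of the ticks in $(t_\omega,t_{\omega+1}]$. It is *ideal* if every node calls Update exactly once during it, on that wave's message, and the root ends it with the sum of those replies.

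**Lemma 1.** Every wave lasts at most $\Lambda$ ticks. If $\Delta\le KH$, all waves are ideal from some wave on. That wave starts at a stopping time no later than $8\Lambda$.

*Proof.* See Appendix A. ∎

Call these waves *rounds* $m=1,2,\dots$, and condition on the history up to the start of round 1. The node states and the first message are then fixed but arbitrary, and later coins are independent and uniform.

### B. Clean Runs and Certificates

**Lemma 2.** After a round with message RESET, no alarm is ever raised. All nodes have the same word $W$, and $\|y_s-x^\star\|\le\rho_s$ for every $s$.

*Proof.* See Appendix B. ∎

Let $\tau\le\infty$ be the first round with an alarm. Define the *shadow run* by treating every test as passed. Its words agree with the real ones through round $\tau$, and they do not depend on the coins. It gives each node $i$ infinite words $(w_{i,s})_s$ and $(v_{i,s})_s$. Define the first wrong digit by

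$$s^*=\min\Big\{s:\ w_{j,s}\not\equiv\sum_i v_{i,s}\pmod q\ \text{ for some }j\Big\}\le\infty .$$

If the first message is RESET, put $\tau=0$ and $s^*=\infty$. Let $E_m=\max_i\|\hat x_i-x^\star\|$ after round $m$. Always $E_m\le2$.

**Lemma 3.** We have

$$E_m\le\Gamma\theta^{\min\{m-2,\ s^*-1\}}\quad(0\le m\le\tau),\qquad E_m\le\min\{E_\tau,\ \Gamma\theta^{m-\tau-1}\}\quad(m>\tau).\tag{4}$$

*Proof.* Let $m\le\tau$ and $s=\min\{m-2,s^*-1\}$. The claim is trivial if $s<0$, so assume $s\ge0$.

All nodes pass their tests in round $m-1$, and then have lengths $\ell_i\ge m-1>s$. Their private digits are bounded by $B$, and $q>2nB$. Hence the congruences at digits $0,\dots,s$ are equalities of integers. All nodes therefore compute the same $y_s$ and the same $g_s=\frac1n\sum_i\sigma_s(V_i)$.

Let $y^{(i)}$ be the latest point of node $i$. By the rounding rule,

$$\|\nabla f_i(y^{(i)})-\sigma_s(V_i)\|\le\frac{\sqrt p\,\delta_{\ell_i}}2+\sum_{j>s}\delta_j\sqrt p\,B\le\Big(\frac14+2B\Big)\theta^s .$$

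The local tests give $\|y^{(i)}-y_s\|\le2\rho_s$ and $\|g_s\|\le2\rho_s$. By smoothness and $B\le10\kappa\sqrt p$,

$$\|\nabla F(y_s)\|\le4\rho_s+\Big(\frac14+2B\Big)\theta^s\le26\kappa\sqrt p\,\theta^s .$$

Strong convexity gives $\|y_s-x^\star\|\le26\kappa^2\sqrt p\,\theta^s$.

Each estimate after round $m$ was produced in round $m-1$ or $m$ by a node that passed its tests. The first projection placed it within $3\rho_s$ of $y_s$. The second did not increase its distance to $x^\star$. This proves the first bound.

Round $\tau+1$ is a reset and changes no estimate. By Lemma 2, every later projection is onto a ball containing $x^\star$, so errors do not increase. In round $\tau+1+s$, with $s\ge1$, the error becomes at most $2\rho_s\le\Gamma\theta^s$. ∎

### C. Detection and Geometric Convergence

**Lemma 4.** Let $G=\max\{0,\tau-s^*-3\}$, with $G=0$ if $s^*=\infty$. Then $\Pr(G\ge g)\le4^{-g}$ for all integers $g\ge0$.

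*Proof.* Assume $s^*<\infty$, let node $j$ witness it, and put $e_s=\sum_iv_{i,s}-w_{j,s}$. Write $\xi^{(m)}$ for the coin of round $m$ in the shadow run.

After round $m$, every node pairs digit $s<m$ with $\xi^{(m-s)}$, whatever the length of its words. It pairs the remaining digits with entries of its initial memory. The discrepancy that node $j$ tests in round $m+1$ is therefore

$$Z_m=\sum_{s=s^*}^{m-1}e_s[\xi^{(m-s)}]+b_m,$$

where $b_m$ is not random.

For $m\ge s^*+2$, $Z_m$ depends only on the coins up to $\xi^{(m-s^*)}$. In that last coin it is a nonconstant polynomial of degree at most $p$. Given the earlier coins, it vanishes with probability at most $p/q\le1/4$.

For $g\ge1$, the event $G\ge g$ requires $Z_m=0$ for the $g$ values $m=s^*+2,\dots,s^*+g+1$. Conditioning successively proves the claim. ∎

**Theorem 1 (Geometric convergence from every state).** Suppose Assumptions 1 and 2 hold and $\Delta\le KH$. From every initial configuration, AUDIT satisfies

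$$\max_i\|\hat x_i(t)-x^\star\|\le240\,\kappa^2\sqrt p\ \theta^{(t/\Lambda-G)/2}\qquad\text{for all }t\ge0,$$

where $\Pr(G\ge g)\le4^{-g}$. In particular,

$$\mathbb E\max_i\|\hat x_i(t)-x^\star\|^2\le10^5\kappa^4p\,\exp\Big(-\frac{t}{4\sqrt\kappa\,\Lambda}\Big).$$

*Proof.* For $m\le\tau$ we have $s^*-1\ge m-4-G$, so (4) gives $E_m\le\Gamma\theta^{m-4-G}$. Take the geometric mean of this bound and $E_m\le\Gamma$. For $m>\tau$, take the geometric mean of the two bounds $\Gamma\theta^{\tau-4-G}$ and $\Gamma\theta^{m-\tau-1}$. In both cases

$$E_m\le\Gamma\theta^{(m-5-G)/2}.$$

By Lemma 1, at least $t/\Lambda-9$ rounds are complete at any tick $t\ge9\Lambda$. Since $\theta\ge3/4$ and $31(4/3)^7<240$, the first claim follows for such $t$. For $t<9\Lambda$ its right side exceeds $2$. The second claim follows from $\mathbb E\,\theta^{-G}\le\sum_{g\ge0}3^{-g}=3/2$. ∎

**Remark 2.** With $H=1$, accuracy $\varepsilon$ takes $O(h(T+D)\sqrt\kappa\log(\kappa p/\varepsilon))$ ticks. Here $T$ and $D$ are those of the actual schedule, and a pessimistic $K$ costs only $O(\log K)$ bits. On a path with $T=1$, the factor $hD\sqrt\kappa$ matches the lower bound for initialized, real-valued first-order methods [22]. Alternatively, $K=1$ and $H=\Delta$ give a three-bit label.

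For comparison, the guarantee in [1] is exponential in $(2n-1)T+nD$. R-FAST, however, does not require nodes to identify the trees.

## VI. Fundamental Limits

Both lower bounds hold on every network of Section III and use only quadratics. For $\|u\|\le1$, let $P_u$ be the problem in which every $f_i(x)=\frac12\|x-u\|^2$. In the *hybrid* problem $P_{u,u'}$, the root has center $u$ and all other nodes have center $u'$. Its minimizer is at distance

$$\tfrac{n-1}{n}\|u-u'\|\ge\tfrac12\|u-u'\|\tag{5}$$

from $u$. To *splice* two configurations, take the root and the registers it writes from the first, and everything else from the second.

### A. Deterministic Algorithms: A Summability Law

**Theorem 2.** Let $\psi$ be nondecreasing, and let $k_0=3+\lceil\frac12\log_2p\rceil$.

i) Suppose a deterministic algorithm has recovery time $\psi$ on the perfect schedule, and the registers of the links at the root hold $b$ bits in total. Then

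$$\sum_{k\ge1}\frac{p}{\psi(2k+k_0)}\le b .$$

In particular, $\sum_k1/\psi(k)<\infty$.

ii) If $\sum_k1/\psi(k)<\infty$, then for any given $T$ and $D$ there is a deterministic algorithm with finite packets and recovery time $O(\psi)$.

*Proof of i).* Fix $J$, and let $d_1,\dots,d_J$ be independent and uniform in $\{0,1\}^p$. Put $u=p^{-1/2}\sum_k4^{-k}d_k$. Run the algorithm on $P_u$ from a fixed configuration. Let $\Pi_t(u)$ be the contents, after tick $t$, of the registers entering or leaving the root. Put $\ell_k=\psi(2k+k_0)$.

We claim that for each $t$, the window $(\Pi_t,\dots,\Pi_{t+\ell_k-1})$ determines $d_1,\dots,d_k$. Suppose $u$ and $u'$ give the same window. Splice their configurations at tick $t$ and run $P_{u,u'}$. By induction, for $\ell_k$ ticks each side reads exactly what it read in its own run. The root's final estimate is thus within $2^{-2k-k_0}$ of both $u$ and the hybrid minimizer. By (5),

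$$\|u-u'\|\le4\cdot2^{-2k-k_0}\le\tfrac12p^{-1/2}4^{-k}.$$

Points that differ in one of $d_1,\dots,d_k$ are at least $\frac23p^{-1/2}4^{-k}$ apart. This proves the claim.

Let $\mathsf H$ denote Shannon entropy. For $k\le J$ and $\ell\le\ell_J$ define

$$A_k(\ell)=\lim_{m\to\infty}\frac1m\sum_{t<m}\mathsf H(\Pi_t,\dots,\Pi_{t+\ell-1}\mid d_1,\dots,d_k),$$

along a subsequence on which these finitely many limits exist. Submodularity, applied to two windows shifted by one tick, gives $A_k(\ell+1)+A_k(\ell-1)\le2A_k(\ell)$. Since $A_k(0)=0$, the ratio $A_k(\ell)/\ell$ is nonincreasing.

The claim and the chain rule give $A_{k-1}(\ell_k)=p+A_k(\ell_k)$. Hence

$$b\ge\frac{A_0(\ell_1)}{\ell_1}=\frac p{\ell_1}+\frac{A_1(\ell_1)}{\ell_1}\ge\frac p{\ell_1}+\frac{A_1(\ell_2)}{\ell_2}\ge\dots\ge\sum_{k=1}^J\frac p{\ell_k}.$$

Let $J\to\infty$. ∎

*Proof of ii).* Put $Z=\sum_k1/\psi(k)$, and choose an integer $c$ with $\Gamma\theta^{c-1}\le1/2$. For $s\ge0$, let $Q_s$ be the least power of two that is at least $cZ\psi(\lfloor s/c\rfloor+1)$. Then $\sum_s1/Q_s\le1$. Also $Q_s>s$, because $Z\psi(k)\ge k$.

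By Kraft's inequality there is a prefix code with lengths $\log_2Q_s$. Reading its codewords as least significant bits gives disjoint residue classes $\mathcal C_s$ modulo $Q_s$.

Take $KH\ge\Delta$ and change AUDIT in two ways.

- At length $\ell$, the checksum of $U$ is the vector $u_s\bmod q$ if $\ell\in\mathcal C_s$ and $s<\ell$. Otherwise it is zero.
- In place of a coin, the root sends the parity of $\nu(\ell_r)$, where $\nu$ is the 2-adic valuation and $\nu(0)=0$. In the audit step, each node also compares this bit with the parity of $\nu(\ell_i)$.

Lemmas 1–3 hold with the same proofs. We replace Lemma 4 by the bound $\tau\le2Q+1$, where $Q=Q_{s^*}$.

Suppose there is no alarm through round $2Q+1$. If $\nu(\ell_i-\ell_r)=j$ for a nonzero difference, with $2^j<Q$, then after one of the first $2Q$ rounds we have $\nu(\ell_r)=j+1$ and $\nu(\ell_i)=j$. This causes an alarm. So all lengths agree modulo $Q$. After some round in $(Q,2Q]$ they all lie in $\mathcal C_{s^*}$ and exceed $s^*$. The next audit fails, a contradiction.

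Now fix $k$ and put $s=ck-1$, so that $\Gamma\theta^s\le2^{-k}$.

- If $s^*\le s$ or $\tau\le s+1$, then $\tau\le2Q_s+1$. By (4), $E_m\le2^{-k}$ for $m\ge3Q_s+1$.
- Otherwise, (4) gives $E_m\le2^{-k}$ for all $m\ge s+2$.

Since $Q_s\le2cZ\psi(k)$, Lemma 1 gives recovery time $O(\psi)$. ∎

**Remark 3.** Deterministic recovery times $O(k)$ and $O(k\log k)$ are impossible, while $O(k\log^{1+\eta}k)$ is possible for every $\eta>0$. The penalty is mild at a fixed precision, but it excludes every geometric rate. In the spliced configurations, each node is in a state that it reaches in a fault-free run with its own objective. Local memory protection therefore does not help.

### B. Unknown Delays: The Necessity of Time Stamps

A *letter* is a pair consisting of a link at the root and a possible content of its register.

**Theorem 3.** Consider any algorithm, possibly randomized, with $N<\infty$ letters and recovery time $\psi$ on the perfect schedule. It does not tolerate delay

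$$D^*=(N+1)\,\psi(N+2)+1 .$$

Hence no self-healing algorithm with finite packets is delay-agnostic.

*Proof.* Put $\ell=\psi(N+2)$, and $D_S=1+|S|\ell$ for a set $S$ of letters. All schedules below have $T=1$.

Call $S$ *$u$-available* if there are $c>0$, ticks $t_m\to\infty$ and schedules $\mathcal A_m$ with delay bound $D_S$ that have the following property. In the initialized run on $P_u$ under $\mathcal A_m$, with probability at least $c$, every letter of $S$ occurs during $(t_m-D_S,t_m]$. Denote this event by $\mathcal E_m$.

The empty set is available, so each $u$ has an inclusion-maximal available set. Among $2^N+1$ equally spaced points on a diameter of the unit ball, two points $u\ne u'$ share such a set $S$. They satisfy $\|u-u'\|\ge2^{1-N}$.

Let $\gamma_m$ be the configuration at tick $t_m$ for $u$, conditioned on $\mathcal E_m$. Let $\gamma'_m$ be an independent configuration obtained likewise for $u'$. Splice them and run $P_{u,u'}$ for $\ell$ ticks on the perfect schedule. Let $J_m$ be the first time in $\{0,\dots,\ell-1\}$ at which a letter outside $S$ occurs, and let $J_m=\ell$ if there is none.

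*The hybrid run can be forged up to time $J_m$.* Extend $\mathcal A_m$ on the event $\mathcal E_m$ as follows. The adversary privately samples $\gamma'_m$ and simulates the non-root nodes of the hybrid, feeding them the root's true output. At tick $t_m+j$, for $1\le j\le J_m$, it makes the root read their simulated letters from time $j-1$. These letters lie in $S$, so they can be replayed from $(t_m-D_S,t_m]$. All other reads have delay one.

The extended schedule has delay bound $D_S+\ell\le D^*$. Given $\mathcal E_m$, the real root and the simulated nodes have the law of the hybrid run up to time $J_m$. Symmetrically, an adversary on $P_{u'}$ can simulate the root and make the real non-root nodes follow the hybrid run up to time $J_m$.

*The forgery rarely stops early.* Suppose $\Pr(J_m<\ell)$ does not tend to zero. Along a subsequence, some fixed letter $a\notin S$ then occurs at time $J_m$ with probability bounded below. If the root writes $a$, the extended schedules and the ticks $t_m+\ell$ show that $S\cup\{a\}$ is $u$-available. If another node writes $a$, the symmetric construction shows that it is $u'$-available. Either case contradicts maximality. Thus $\Pr(J_m=\ell)\to1$.

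*The root is deceived.* By the choice of $\ell$, the hybrid root ends within $2^{-N-2}$ of the hybrid minimizer with probability at least $1/2$. By (5), it is then more than $2^{-N-1}$ from $u$. So for large $m$, the initialized run on $P_u$ has error above $2^{-N-1}$ at tick $t_m+\ell$ with probability at least $c/4$. Since $t_m\to\infty$, delay $D^*$ is not tolerated. ∎

**Corollary 1.** Fix the network, $p$, $\kappa$ and a sufficiently large constant $C$. The least packet length that allows recovery time $Ck$ on the perfect schedule and tolerates delay $D$ is $\Theta(\log D)$ as $D\to\infty$.

*Proof.* Theorem 3 forces $D\le C(N+2)^2$. Conversely, use AUDIT with $H=1$ and $K=2h(1+D)$. Its bound on the perfect schedule does not depend on $K$. ∎

### C. Any Two Properties Are Compatible

Theorem 1 combines finite packets with self-healing. The other two pairs are simpler.

**Proposition 1.** Under Assumptions 1 and 2, there are deterministic algorithms that use no bound on $T$ or $D$, converge linearly at the root, and

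i) are self-healing, with real-valued packets; or

ii) have finite packets, given a prescribed initialization.

*Proof.* i) Use the root's current point $x$ in the unit ball as the label. At every activation, a node sets $c_i=\nabla f_i(x)$ for the label it sees. Whenever its report is not $\bot$, the root takes a projected gradient step of size one. By the first two paragraphs of Appendix A, after tick $\Delta$ these steps use exact gradients and occur at least every $\Delta+T$ ticks. Each contracts the error by $1-1/\kappa$.

ii) Use AUDIT with $K=1$ and all coins zero. In stage $s=1,2,\dots$ the root runs jobs $j=1,\dots,s$. In job $j$ it ends each wave after exactly $H=2^j$ activations, treating $\bot$ as an unflagged alarm. It sends RESET for seven waves and then runs $N_j=\lceil2^{s-j}/j^2\rceil$ further waves. It records the ball $\mathcal B_j$ of radius $\rho_{N_j}$ about its last point $y$.

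Let $j^*$ be least with $2^{j^*}>\Delta$. For $j\ge j^*$ no wave ends with $\bot$, so the job follows Algorithm 2. In Appendix A we then have $\omega_0=1$ and $\omega_1=4$, so the seventh reset is ideal. Lemma 2 gives $x^\star\in\mathcal B_j$.

After each stage, the root outputs a point of $\mathcal B_j\cap\dots\cap\mathcal B_s$ for the least $j$ that makes this set nonempty, as in Lepski's method [23]. When $s\ge j^*$, this point lies in $\mathcal B_{j^*}$, so its error is at most $2\rho_{N_{j^*}}$. Stage $s$ ends by tick $36T2^s$. Accuracy $\varepsilon$ thus takes $O(T\Delta\log^2\!\Delta\,\sqrt\kappa\log(\kappa/\varepsilon))$ ticks. ∎

**Remark 4.** Exact gradients cannot be replaced by noisy ones in Theorem 1, for a reason familiar from change detection [24]. Suppose each activation reveals only one gradient, with $\mathcal N(0,\varsigma^2I)$ noise. Run a convergent algorithm on $P_u$ for $t$ ticks, then continue for $\psi(k)$ ticks on either $P_u$ or $P_{u'}$, where $2^{-k}<\|u-u'\|/2$. The two laws have relative entropy at most $n\psi(k)\|u-u'\|^2/(2\varsigma^2)$, whatever $t$ is. Ending within $2^{-k}$ of $u'$ therefore cannot have probability $o(1)$ under the first law and at least $1/2$ under the second.

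## VII. Conclusion

Gradient tracking over two spanning trees can do without initialization, real-valued packets and unbounded stamps, and still converge at the accelerated linear rate. It needs random coins and some bound on the delays, and both are necessary for every algorithm. The positive results assume known trees and problem constants, and faults that eventually stop. Recovery under continuing corruption remains open.

## Appendix A. Proof of Lemma 1

A value read at tick $t\ge T+D$ was written fewer than $T+D$ ticks earlier. Hence a node active at a tick $t>\Delta/2$ sees a packet that the root held during $[t-\Delta/2,t]$.

Unwind the root's report at a tick $t>\Delta$ along the in-tree. This selects one activation of each node in $[t-\Delta/2,t]$. The report differs from $\bot$ exactly when all these activations see the root's label, and it then combines their replies and flags. If $t>t_\omega+\Delta$ during wave $\omega$, they all see packet $\omega$. So every wave lasts at most $\Delta+HT=\Lambda$ ticks.

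Now assume $\Delta\le KH$, and let $\omega_0$ be the first wave with $t_{\omega_0}>\Delta$. We use three facts.

- **(a)** During wave $\omega\ge\omega_0$, and at the activations selected by its final report, only packets $\omega-K,\dots,\omega$ are seen. This holds because every wave after wave $0$ lasts at least $H$ ticks.
- **(b)** If $0<\omega''-\omega'\le K+1$, a node holding label $\omega'$ processes packet $\omega''$ on seeing it. Indeed, the label advances between them by at least $1$ and at most $(K+1)^2=M-K-1$.
- **(c)** Every node sees packet $\omega$ during wave $\omega\ge\omega_0$, and the final report uses only such activations. This follows from (a), since by (b) those packets have distinct labels.

*Flags stop.* Suppose a node processes some packet in wave $\omega\ge\omega_0$. Throughout wave $\omega+1$ it holds the label of one of the packets $\omega-K,\dots,\omega+1$. By (b) and (c), it processes a packet in wave $\omega+1$ and adds no flag to that wave's final report.

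Suppose instead that it processes nothing in wave $\omega_0$. Its label is then ahead of that wave's label by some $j\in\{0,\dots,K\}$. If $j=0$, it treats the next label as new by (b). If $j>0$, its flag causes a jump of $K+1$, and again it treats the next label as new.

So every node processes a packet in every wave from $\omega_0+1$ on. No final report is flagged from wave $\omega_0+2$ on, and the labels of those waves are consecutive.

*Waves become ideal.* Let $\omega_1$ be the first wave with $t_{\omega_1}\ge t_{\omega_0+2}+\Delta$. From then on only consecutively labeled packets are seen, and each node processes one of them in wave $\omega_1$. Afterwards, by (a) and (b), a node processes a packet exactly when it is later than the one it holds.

By (c), every node therefore ends wave $\omega_1+1$ holding that wave's label. By induction, every wave from $\omega_1+2$ on is ideal. Finally, $t_{\omega_1+2}$ is a stopping time and is at most $2\Delta+6\Lambda\le8\Lambda$. ∎

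## Appendix B. Proof of Lemma 2

We use the standard potential for Nesterov's method [25], with gradient errors treated in the spirit of [26]:

$$\Phi(x,z)=F(x)-F^\star+\tfrac{\alpha^2}2\|z-x^\star\|^2 .$$

Consider one step of (2) with $g=\nabla F(y)$, and put $\bar z=(1-\alpha)z+\alpha y$. Then $F(x^+)\le F(y)-\frac12\|g\|^2$, and

$$\tfrac{\alpha^2}2\|z^+-x^\star\|^2=\tfrac{\alpha^2}2\|\bar z-x^\star\|^2-\alpha\,g^\top(\bar z-x^\star)+\tfrac12\|g\|^2 .$$

Since $\alpha(\bar z-x^\star)=(1-\alpha)(y-x)+\alpha(y-x^\star)$, strong convexity gives

$$\alpha\,g^\top(\bar z-x^\star)\ge(1-\alpha)\big(F(y)-F(x)\big)+\alpha\Big(F(y)-F^\star+\tfrac{\alpha^2}2\|y-x^\star\|^2\Big).$$

Combining these with convexity of the squared norm yields $\Phi^+\le(1-\alpha)\Phi$.

The function $\sqrt{F-F^\star}$ is $2^{-1/2}$-Lipschitz, because $\|\nabla F\|^2\le2(F-F^\star)$. An error $e$ in $g$ therefore changes $\sqrt{\Phi^+}$ by at most $\|e\|$.

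After the reset all nodes receive the same messages, so they share $W$ and $\Xi$. We show by induction on $s$ that $\sqrt{\Phi_s}\le\theta^s$, that $\|v_{i,s}\|_\infty\le B$, and that the tests pass. The first of these implies $\|y_s-x^\star\|\le\rho_s$. Initially $\Phi_0\le1$ and $\|v_{i,0}\|_\infty\le2\sqrt{p\kappa}+\frac12\le B$.

Assume the claims up to $s$. Since $q>2nB$, the sum $w_s=\sum_iv_{i,s}$ is decoded exactly. Hence $\|g_s-\nabla F(y_s)\|\le\sqrt p\,\delta_s/2=\alpha\theta^s/4$, and

$$\sqrt{\Phi_{s+1}}\le(1-\alpha/2)\theta^s+\alpha\theta^s/4=\theta^{s+1}.$$

It follows that $\|y_{s+1}-y_j\|\le2\rho_j$ and $\|g_j\|\le2\rho_j$ for all $j\le s$. Moreover,

$$\|v_{i,s+1}\|_\infty\le\frac{2\rho_s+\delta_s/2}{\delta_{s+1}}+\frac12\le\frac43\Big(4\sqrt2\,\kappa\sqrt p+\frac12\Big)+\frac12\le B .$$

The local tests therefore pass. The audit passes because (3) is linear in $U$. ∎
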